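# Learning multivariate conditional distributions: Optimal rates for vector quantile regression without density assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vector quantile regression describes the conditional law of a response in $\mathbb R^q$ by the optimal transport map $u\mapsto Q^*(u,x)$ from the uniform law on the unit cube. This paper proves an oracle inequality for the $L^1$ error of a shape-constrained estimator. It holds for every distribution with bounded response and every bounded convex class of functions of $x$. No conditional density and no continuity in $u$ are assumed. For correctly specified models and $q\ge3$, the error is of order $(d/n)^{1/q}$ for $d$-dimensional linear classes. It is of order $n^{-1/(q+p/\alpha)}$ for Sobolev balls of integer order $\alpha>p/2$ on $[0,1]^p$ with bounded design density. Both rates are minimax optimal, and for $q=2$ the bounds match up to a logarithm. For fixed $d$, a bounded nondegenerate design and a suitable grid, the original linear program of Carlier, Chernozhukov and Galichon attains the first rate up to a logarithm. Consequences for sparse learning in Sobolev models are also given.

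**MSC2020 subject classifications:** Primary 62G08; secondary 62C20, 49Q22.

**Keywords and phrases:** Conditional distribution, minimax rate, optimal transport, RKHS, sparse learning, vector quantile regression.

## 1. Introduction

A conditional distribution can be learned by modelling each of its quantiles as a function of the covariates. Chen, He and Wang [5] take this route to sparse learning. They place every quantile of a scalar response in a reproducing kernel Hilbert space (RKHS), fit many levels, and select covariates from the fitted gradients. Their conditions never mention a conditional density. This raises a basic question: does regularity of the quantiles in the covariates alone suffice to learn a conditional distribution, and at what rate?

This paper answers the question for a bounded response of any fixed dimension $q$, where quantile functions become optimal transport maps [4]. Two difficulties arise when $q\ge2$. The loss no longer separates over levels, and the map may be discontinuous, so the usual curvature arguments are unavailable. We bound the loss from below by an integral of hinge losses, one for each level, built along chords through the unobserved rank of the observation. On average over levels, this minorant is curved for every distribution. The problem then reduces to least squares over the same class, with an explicit heavy-tailed noise that does not depend on the conditional law.

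There are four contributions.

(i) We prove an oracle inequality for every bounded convex class and every distribution with bounded response.

(ii) We derive rates for correctly specified linear and kernel models, with lower bounds for linear and Sobolev models. They match for $q\ne2$, and up to a logarithm for $q=2$.

(iii) We show that the unconstrained linear program of [4], on a suitable grid, is optimal up to a logarithm in correctly specified linear models of fixed dimension with bounded nondegenerate design.

(iv) For Sobolev models, we extend gradient-based selection to vector responses when the number of covariates is fixed. We also bound the Wasserstein error of a subset search when that number diverges.

### 1.1. Related works

For scalar responses, fast rates for quantile regression usually rest on a lower bound for the conditional mass near the quantile [20]. Minimax rates for the whole conditional law have been obtained under Hölder-type conditions [16, 19].

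Vector quantile regression and its linear program were introduced in [4], and a nonlinear version appears in [18]. Consistency of a local averaging estimator of multivariate conditional quantiles is proved in [6]. To our knowledge, no convergence rate for vector quantile regression was available without regularity of the conditional law.

Without covariates, optimal rates for transport maps are known for Lipschitz or smoother maps [11, 14] and for finitely supported targets [17]. General targets are covered by Hölder stability bounds [7], which lose a power of the rate of the empirical measure [2, 9].

Multivariate conditional laws have also been estimated under Lipschitz continuity in the Wasserstein distance [3], under smooth densities [21], and under scoring rules [12]. Those results concern the law rather than its quantile map.

Several ingredients below are borrowed. Integration along chords is the classical proof of the Poincaré inequality [10]. Restricting convex potentials to lines is also used in [7]. Offset complexities come from [13], and the perturbations in our lower bound follow [11].

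### 1.2. Paper organization

Section 2 sets up the problem, and Section 3 defines the estimators. Section 4 discusses computation. Section 5 states the results, Section 6 gives two examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. Motivation and background

### 2.1. Motivation

Let $x$ have law $\rho$ on a Borel set $\mathcal X\subset\mathbb R^p$, and let $y\in[-B,B]^q$ have conditional law $\nu_x$. Put $\Omega=[0,1]^q$ and $\bar q=\max(q,2)$. Write $|\cdot|$ for the Euclidean norm and $\|h\|_1=\int_\Omega|h(u)|\,du$. A *potential* is a Lipschitz convex function on $\Omega$ whose partial derivatives lie in $[-B,B]$.

By the conditional version of Brenier's theorem [4, Theorem 2.1], there is a measurable map $Q^*$ with the following property. For each $x$, the map $Q^*(\cdot,x)$ equals almost everywhere the gradient of a potential $\varphi_x^*$, and it sends the uniform law on $\Omega$ to $\nu_x$. This property determines $Q^*(\cdot,x)$ up to a null set. An independent sample of size $n\ge2$ can therefore be represented as
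$$y_i=Q^*(U_i,x_i),$$
where the unobserved rank $U_i$ is uniform on $\Omega$ and independent of $x_i$.

The loss of a potential is
$$\ell(\varphi,y)=\max_{u\in\Omega}g(u)-\int_\Omega g(u)\,du,\qquad g(u)=\langle u,y\rangle-\varphi(u).\tag{2.1}$$
Since $\max g\ge g(U)$, we have $E[\ell(\varphi,y)\mid x]\ge E[\langle U-EU,y\rangle\mid x]$, with equality at $\varphi_x^*$. For $q=1$, (2.1) is the check loss of $\varphi'(\tau)$ integrated over $\tau$, the continuous form of the loss in [5].

The error of a map $Q$ is measured by
$$D(Q)=\Big\{\int\|Q(\cdot,x)-Q^*(\cdot,x)\|_1^2\,d\rho(x)\Big\}^{1/2}.$$
If $\widehat\nu_x$ is the law of $Q(U,x)$ and $W_1$ is the Wasserstein distance, then
$$\mathcal W(\widehat\nu,\nu):=\int W_1(\widehat\nu_x,\nu_x)\,d\rho(x)\le\int\|Q(\cdot,x)-Q^*(\cdot,x)\|_1\,d\rho(x)\le D(Q).\tag{2.2}$$

### 2.2. Function classes and their complexity

Let $\mathcal F$ be a class of real functions on $\mathcal X$. The model $\mathcal Q(\mathcal F)$ consists of the measurable maps $Q$ such that

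- $Q(u,\cdot)\in\mathcal F^q$ for every $u\in\Omega$;
- for $\rho$-almost every $x$, $Q(\cdot,x)$ equals almost everywhere the gradient of a potential $\varphi_x$.

Its approximation error is
$$\operatorname{App}(\mathcal F)=\inf_{Q\in\mathcal Q(\mathcal F)}E\ell(\varphi_x,y)-E\ell(\varphi^*_x,y)\ge0 .$$

Let $\epsilon_i$ be random signs and $V_i$ be uniform on $(0,1)$, all independent of each other and of the $x_i$. For $0<r\le1$, define
$$\xi_i=\max(V_i^{1/q},r)^{1-q},\qquad L_n(h)=\frac1n\sum_{i=1}^n\epsilon_i\xi_ih(x_i),$$
$$\mathfrak R_n(r)=E\sup_{h\in\mathcal F-\mathcal F}\Big\{L_n(h)-\int h^2d\rho\Big\}.$$
This is the offset complexity of least squares over $\mathcal F$ with noise $\epsilon_i\xi_i$. The noise variance is
$$\sigma_r^2=r^{2-q}+q\int_r^1t^{1-q}dt .$$
It equals $1$ for $q=1$, equals $1+2\log(1/r)$ for $q=2$, and is at most $4r^{2-q}$ for $q\ge3$.

## 3. Methodology

### 3.1. Shape-constrained vector quantile regression

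Divide $\Omega$ into $m^q$ equal cubes. Let $\Lambda$ be the set of their centres, and let $[u]$ be the centre of the cube containing $u$. Over $f_v\in\mathcal F^q$ and $\varphi_{iv}\in\mathbb R$, for $v\in\Lambda$ and $i\le n$, minimize
$$\frac1n\sum_{i=1}^n\Big\{\max_{v\in\Lambda}\big(\langle v,y_i\rangle-\varphi_{iv}\big)-\frac1{m^q}\sum_{v\in\Lambda}\big(\langle v,y_i\rangle-\varphi_{iv}\big)\Big\}\tag{3.1}$$
subject to
$$\varphi_{iv'}\ge\varphi_{iv}+\langle f_v(x_i),v'-v\rangle\quad\text{for all }i,v,v'.\tag{3.2}$$
Take any measurable feasible solution within $1/m$ of the infimum, and set $\widehat Q(u,x)=\widehat f_{[u]}(x)$.

Constraint (3.2) is the multivariate form of non-crossing. It is imposed only at the observed covariates.

### 3.2. Sparsity learning

Suppose $\mathcal X=[0,1]^p$. The active set $\mathcal A^*$ consists of those $l$ for which $\nu_x$ is not almost surely a function of the coordinates other than $x_l$. Following the idea of [5], but with $L^1$ norms, put
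$$\widehat N_l=\int_\Omega\int_{\mathcal X}|\partial_{x_l}\widehat Q(u,x)|\,dx\,du,\qquad\widehat{\mathcal A}=\{l:\widehat N_l>\tau_n\},$$
for a threshold $\tau_n>0$. Define $N_l$ in the same way from $Q^*$.

When $p$ is large and at most $p_0$ covariates are active, we use minimum distance selection [8].

1. On one half of the sample, fit (3.1)–(3.2) for each set $S$ of $p_0$ covariates. Call the resulting conditional laws $\nu^S$.
2. For each pair $S,S'$, choose measurably in $x$ a 1-Lipschitz function $g_{SS'}(\cdot,x)$ that vanishes at $0$ and satisfies $\int g_{SS'}\,d(\nu^S_x-\nu_x^{S'})=W_1(\nu^S_x,\nu_x^{S'})$.
3. On the other half, of size $n'$, compute
$$T_S=\max_{S',S''}\Big|\frac1{n'}\sum_i\Big\{g_{S'S''}(y_i,x_i)-\int g_{S'S''}(\cdot,x_i)\,d\nu^S_{x_i}\Big\}\Big|.\tag{3.3}$$
Let $\widehat S$ minimize $T_S$.

## 4. Computational issues

### 4.1. The convex program

For a linear class with polyhedral coefficient constraints, (3.1)–(3.2) is a linear program. For an RKHS ball, each coordinate of $f_v$ can be projected on the span of $K(x_1,\cdot),\dots,K(x_n,\cdot)$. This preserves its sample values and does not increase its norm, so the problem is a finite convex program with quadratic constraints.

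The rates in Theorem 2 hold for every sufficiently fine grid, and $m^q=O(n^4)$ is enough. The program thus has polynomial size for fixed $q$. We have not optimized this exponent.

### 4.2. The linear program without shape constraints

For $x\in\mathbb R^d$, put $\varphi_{iv}=b_v^Tx_i$ in (3.1) and minimize over $b_v\in\mathbb R^d$ with no constraints. This is the dual form of the discretized linear program of [4]. Let $\widehat b$ be a measurable minimizer.

For $m\ge2$, estimate the $j$th coordinate of $Q^*$ by the difference quotient
$$\widetilde Q_j(u,x)=m\big(\widehat b_{[u]+e_j/m}-\widehat b_{[u]}\big)^Tx,$$
clipped to $[-B,B]$. The backward difference is used in the last layer of cubes.

## 5. Convergence results

**Condition 1.** The class $\mathcal F$ is nonempty and convex, and its members are measurable with values in $[-B,B]$. It has a countable subset of which every member of $\mathcal F$ is a pointwise sequential limit.

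The last requirement only ensures measurability. Recall that $y\in[-B,B]^q$ throughout.

**Theorem 1.** *Under Condition 1, for every distribution of $(x,y)$ and every $m\ge1$,*
$$E\,D(\widehat Q)^2\le C\Big[\operatorname{App}(\mathcal F)+\inf_{0<r\le1}\{r^2+\mathfrak R_n(r)\}+m^{-1/2}\Big],$$
*where $C$ depends only on $q$ and $B$.*

The conditional law enters only through the approximation error. The scale $r$ belongs to the analysis, and the estimator does not use it.

**Condition 2.** $Q^*$ has a version in $\mathcal Q(\mathcal F)$.

For an RKHS ball, this is the vector analogue of the membership assumption in [5], with a uniform bound on the norms. It imposes no continuity in the level $u$.

**Theorem 2.** *Suppose Conditions 1 and 2 hold. In each case below, $m\ge\delta_n^{-4}$ implies $E\,D(\widehat Q)^2\le C\delta_n^2$.*

*(a) $\mathcal F$ lies in a linear space of dimension $d\le n$. Then $C$ depends only on $q$ and $B$, and*
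$$\delta_n=(d/n)^{1/\bar q}\quad(q\ne2),\qquad\delta_n=\{(d/n)\log(en/d)\}^{1/2}\quad(q=2).$$

*(b) $\mathcal F$ lies in the ball of radius $R$ of a separable RKHS with bounded kernel, whose eigenvalues in $L^2(\rho)$ satisfy $\mu_k\le C_Kk^{-2/\beta}$ for some $0<\beta<2$. Then $C$ depends only on $q,B,R,C_K,\beta$, and*
$$\delta_n=n^{-1/(\bar q+\beta)}\quad(q\ne2),\qquad\delta_n=(\log n/n)^{1/(2+\beta)}\quad(q=2).$$

By a *Sobolev ball* we mean a ball about zero, of fixed radius, in $H^\alpha([0,1]^p)$, where $\alpha>p/2$ is an integer. If $\rho$ has a bounded density, the standard bound $\mu_k\le C_Kk^{-2\alpha/p}$ gives (b) with $\beta=p/\alpha$.

**Theorem 3.** *In the following statements, the infimum is over all estimators and the supremum is over distributions with the stated design that satisfy Condition 2.*

*(a) Let $\rho$ be uniform on the coordinate vectors of $\mathbb R^d$, with $d\le n$, and let $\mathcal F=\{\theta^Tx:|\theta|_\infty\le1\}$. Then*
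$$\inf_{\widehat\nu}\sup E\,\mathcal W(\widehat\nu,\nu)\ge c(d/n)^{1/\bar q}.$$

*(b) Let $\rho$ be uniform on $[0,1]^p$ and let $\mathcal F$ be a Sobolev ball. Then*
$$\inf_{\widehat\nu}\sup E\,\mathcal W(\widehat\nu,\nu)\ge c\,n^{-1/(\bar q+p/\alpha)}.$$

*The constants $c>0$ do not depend on $n$ or $d$.*

By (2.2), Theorems 2 and 3 determine the minimax rates in these models for both the map and the conditional law when $q\ne2$. The lower bounds use only uniformly bi-Lipschitz maps, with densities bounded above and below on a fixed cube. Adding those assumptions would therefore not improve the rates.

**Condition 3.** The vector $x\in\mathbb R^d$ is bounded, $Exx^T$ is nonsingular, and $Q^*(u,x)=\Gamma(u)^Tx$ for a measurable matrix-valued function $\Gamma$.

**Theorem 4.** *Under Condition 3, there are $c,C>0$, depending only on $q,B,d$ and $\rho$, such that for every $m\ge2$ with $m^2\sigma_{1/m}^2\le cn/\log n$,*
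$$E\int\|\widetilde Q(\cdot,x)-Q^*(\cdot,x)\|_1\,d\rho(x)\le C/m .$$

The finest admissible grid gives the rate $(\log n/n)^{1/q}$ for $q\ge3$, and $\log n/\sqrt n$ for $q=2$.

**Theorem 5.** *Let $\mathcal X=[0,1]^p$, and use a grid with $m\ge\delta_n^{-4}$.*

*(a) Let $p$ be fixed and let $\rho$ have a density bounded above and away from zero. Suppose Condition 2 holds for a Sobolev ball with $\alpha\ge2$, and take $\delta_n$ from Theorem 2(b) with $\beta=p/\alpha$. If $N_l\ge2\tau_n$ for all $l\in\mathcal A^*$, then*
$$P(\widehat{\mathcal A}\ne\mathcal A^*)\le C\delta_n^{1-1/\alpha}/\tau_n .$$
*Moreover, $N_l>0$ exactly when $l\in\mathcal A^*$.*

*(b) Let $p\ge2$. Suppose Condition 2 holds for a Sobolev ball of functions of $p_0$ unknown covariates, and that these covariates have a bounded joint density. Fit each subset with the corresponding ball, and take $\delta_n$ with $\beta=p_0/\alpha$. Then*
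$$E\,\mathcal W(\nu^{\widehat S},\nu)\le C\Big(\delta_n+\sqrt{p_0\log p/n}\Big),$$
*where $C$ does not depend on $n$ or $p$.*

In (a), any $\tau_n\to0$ with $\delta_n^{1-1/\alpha}/\tau_n\to0$ gives selection consistency for each fixed distribution in the model.

## 6. Examples

**Example 1 (Irregular conditional laws).** Let $T_1,\dots,T_k$ be the Brenier maps from the uniform law to arbitrary compactly supported laws, which may be atomic or singular. Put
$$Q^*(u,x)=g_0(x)+\sum_{j=1}^kg_j(x)T_j(u),$$
with $g_0$ vector-valued and $g_1,\dots,g_k\ge0$. This is the gradient in $u$ of a convex function. If $g_1,\dots,g_k$ and the coordinates of $g_0$ belong to an RKHS with bounded kernel, Condition 2 holds for a large enough ball. The laws $\nu_x$ may be mutually singular.

**Example 2 (No covariates).** Let $T$ and $\widehat T$ be the Brenier maps from the uniform law to an arbitrary law on $[-B,B]^q$ and to its empirical measure. The potential of $\widehat T$ minimizes the empirical average of (2.1). By Lemma 2, it satisfies (A.6) without the grid term, and (A.6) is the only optimality property used in the proof of Theorem 1. Taking $\mathcal F$ to be the constants in $[-B,B]$ gives
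$$E\|\widehat T-T\|_1\le Cn^{-1/q}\quad(q\ge3),\qquad E\|\widehat T-T\|_1\le C\sqrt{\log n/n}\quad(q=2).$$
These are the worst-case Wasserstein rates of the empirical measure itself.

## 7. Summary

For bounded responses, regularity of the conditional transport map in the covariates suffices for estimation in $L^1$. In correctly specified linear and Sobolev models, shape-constrained vector quantile regression attains the minimax rate, except for a logarithmic gap at $q=2$ that remains open here. The gradient selection result is for fixed $p$, and the result for diverging $p$ requires a search over subsets. Unbounded responses and other reference laws are not treated.

## Appendix: Technical proofs

Until the end of the proof of Theorem 1, the positive constants $c,C$ depend only on $q$ and $B$. Later they may also depend on the fixed quantities in each theorem. Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

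**Lemma 1.** *If $T$ is the gradient of a potential $\varphi$, then for every $z\in\mathbb R^q$,*
$$\int_{\Omega\cap(\Omega-z)}|T(u+z)-T(u)|\,du\le2qB|z| .$$

**Proof of Lemma 1:** Extend $\varphi$ to $\mathbb R^q$ as the supremum of its tangent planes at interior points of differentiability, and mollify. The gradients stay in $[-B,B]^q$ and converge almost everywhere, so we may assume that $\varphi$ is smooth.

The Hessian is positive semidefinite, so its operator norm is at most its trace. Integrating along the segment from $u$ to $u+z$ bounds the left side by $|z|\sum_j\int_\Omega\partial_{jj}\varphi$. Each of these $q$ integrals is at most $2B$. ∎

For $U,w\in\Omega$, put $u_t=U+t(w-U)$. If $U$ and $w$ are independent and uniform, the substitution $z=w-U$ and Lemma 1 give
$$E\big[1\{u_t\in\Omega\}\,|T(u_t)-T(U)|\big]\le C|t|.\tag{A.1}$$

Fix $0<r\le1/4$ and let $I_r=[-1/2,-r]\cup[r,1]$. For measurable $f:\Omega\to[-B,B]^q$, define
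$$M(f;U,y)=\int_\Omega\int_{I_r}1\{u_t\in\Omega\}\,\langle w-U,f(u_t)-y\rangle_+\,dt\,dw .$$
Substituting $v=u_t$ for $w$ shows that $M$ separates over levels:
$$\begin{aligned}M(f;U,y)&=\int_\Omega M_v(f(v);U,y)\,dv,\\ M_v(b;U,y)&=\int_{I_r}|t|^{-q}\,1\Big\{U+\frac{v-U}t\in\Omega\Big\}\Big(\frac{\langle v-U,b-y\rangle}t\Big)_+dt .\end{aligned}\tag{A.2}$$

**Lemma 2.** *Let $\varphi$ be a potential and $\eta\ge0$. Suppose that, for almost every $u$ and every $u'$ in $\Omega$,*
$$\varphi(u')\ge\varphi(u)+\langle f(u),u'-u\rangle-\eta .$$
*Then $M(f;U,y)\le\ell(\varphi,y)+C\sqrt\eta$ for all $U\in\Omega$ and $y\in[-B,B]^q$.*

**Proof of Lemma 2:** Fix $U$. For almost every $w$, the hypothesis holds at $u_t$ for almost every $t$ in the interval $I=\{t\in[-1/2,1]:u_t\in\Omega\}$. Fix such a $w$. With $g$ as in (2.1), put
$$\gamma(t)=-g(u_t),\qquad\pi(t)=\langle w-U,f(u_t)-y\rangle .$$
The function $\gamma$ is convex and $|\pi|\le2qB$. For $0<s\le1$ and almost every $t\in I$ with $t\le1-s$,
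$$s\,\pi(t)\le\gamma(t+s)-\gamma(t)+\eta\le s\,\gamma'(t+s)+\eta .$$
Hence $\int_I\pi_+\le\int_I(\gamma')_++C(s+\eta/s)$. By convexity,
$$\int_I(\gamma')_+=\gamma(1)-\min_I\gamma\le\max_\Omega g-g(w).$$
Integrate over $w$ and take $s=\sqrt\eta$, or let $s\downarrow0$ if $\eta=0$. If $\eta>1$, the claim follows from $M\le C$. ∎

**Lemma 3.** *Let $T=\nabla\varphi$ for a potential $\varphi$, let $U$ be uniform, and let $y=T(U)$. Define $\Psi(f)=\int_\Omega\psi_v(f(v))\,dv$, where*
$$\psi_v(b)=E\int_{I_r}|t|^{-q-1}\,1\Big\{U+\frac{v-U}t\in\Omega\Big\}\langle v-U,b-y\rangle_-\,dt\ \ge0 .$$
*Then, for every measurable $f:\Omega\to[-B,B]^q$,*
$$\|f-T\|_1^2\le C\{\Psi(f)+r^2\},\tag{A.3}$$
$$\tfrac12\Psi(f)\le EM(f;U,y)-E\ell(\varphi,y)+Cr^2 .\tag{A.4}$$

**Proof of Lemma 3:** Let $w$ be uniform and independent of $U$. Put $h=f-T$ and $\pi_f(t)=\langle w-U,f(u_t)-T(U)\rangle$, so that
$$\pi_f(t)=\langle w-U,h(u_t)\rangle+\pi_T(t).$$
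Undoing the substitution in (A.2) gives
$$\Psi(f)=E\int_r^1(\pi_f)_-\,dt+E\int_{-1/2}^{-r}1\{u_t\in\Omega\}(\pi_f)_+\,dt .\tag{A.5}$$

We first prove (A.3). Let $r\le a\le1/4$, and keep only $a\le|t|\le2a$ in (A.5). By (A.1), replacing $\pi_f$ by $\langle w-U,h(u_t)\rangle$ on this range costs at most $Ca^2$.

For fixed $w$ and $t$, now substitute $v=u_t$ for $U$. Then
$$U=\frac{v-tw}{1-t},\qquad w-U=\frac{w-v}{1-t},\qquad dU=(1-t)^{-q}dv .$$
For either sign of $t$, the point $U$ lies in $\Omega$ whenever $v\in\Omega_a=[2a,1-2a]^q$. Positive $t$ contribute the negative part of $\langle w-v,h(v)\rangle$, and negative $t$ contribute its positive part. Therefore
$$\Psi(f)\ge ca\int_{\Omega_a}\int_\Omega|\langle w-v,h(v)\rangle|\,dw\,dv-Ca^2 .$$
Integrating first over a single coordinate of $w$ shows that the inner integral is at least $|h(v)|_\infty/4$. Also, $h$ is bounded and $\Omega\setminus\Omega_a$ has volume at most $4qa$. It follows that
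$$\Psi(f)\ge c_0a\|h\|_1-C_0a^2 .$$
Enlarge $C_0$ so that $a_0=c_0\|h\|_1/(2C_0)$ is at most $1/4$ for every $h$ under consideration. If $a_0\ge r$, the choice $a=a_0$ gives $\Psi(f)\ge c\|h\|_1^2$. Otherwise $\|h\|_1\le Cr$. This proves (A.3).

We next prove (A.4). Since $y=T(U)$, the function $g$ in (2.1) is almost surely maximal at $U$. Thus
$$E\ell(\varphi,y)=E\{g(U)-g(w)\}=E\int_0^1\pi_T\,dt .$$
Using $z_+=z+z_-$ and (A.5), we obtain
$$EM(f;U,y)-E\ell(\varphi,y)=\Psi(f)+E\int_r^1\langle w-U,h(u_t)\rangle\,dt-E\int_0^r\pi_T\,dt .$$
The last expectation has absolute value at most $Cr^2$ by (A.1).

The map $(U,w,t)\mapsto(w,U,1-t)$ preserves $u_t$ and reverses $w-U$. Consequently,
$$E\int_0^1\langle w-U,h(u_t)\rangle\,dt=0 .$$
For $0\le t\le r$, the density of $u_t$ is at most $2^q$. The middle term therefore has absolute value at most $Cr\|h\|_1$, which is at most $\Psi(f)/2+Cr^2$ by (A.3). ∎

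We use the contraction principle in the following form [15].

**Lemma 4.** *Let $H,a_i,b_i$ be bounded real functions on a set $\Theta$. If $|a_i(\theta)-a_i(\theta')|\le|b_i(\theta)-b_i(\theta')|$ for all $i,\theta,\theta'$, then*
$$E\sup_\theta\Big\{H(\theta)+\sum_i\epsilon_ia_i(\theta)\Big\}\le E\sup_\theta\Big\{H(\theta)+\sum_i\epsilon_ib_i(\theta)\Big\}.$$

**Proof of Theorem 1:** Since $D^2\le4qB^2$ and $\mathfrak R_n\ge0$, it suffices to treat $r\le1/4$. Fix $Q^0\in\mathcal Q(\mathcal F)$ with potentials $\varphi_x^0$, and put $A=E\ell(\varphi_x^0,y)-E\ell(\varphi_x^*,y)$.

Let $P$ and $P_n$ be the true and empirical laws of $(U,x,y)$, and write $M_Q=M(Q(\cdot,x);U,y)$. Let $\psi_{v,x}$ be the function in Lemma 3 for $T=Q^*(\cdot,x)$. For $f\in\mathcal F^q$, put
$$\bar\psi_v(f)=\int\psi_{v,x}(f(x))\,d\rho(x),\qquad\bar\Psi(Q)=\int_\Omega\bar\psi_v(Q(v,\cdot))\,dv .$$

*Step 1: the basic inequality.* Almost surely, for almost every $z$ with $|z|_\infty<1/(2m)$, the choice $f_v=Q^0(v+z,\cdot)$ and $\varphi_{iv}=\varphi^0_{x_i}(v+z)$ satisfies (3.2). Its objective is within $C/m$ of $P_n\ell(\varphi_x^0,y)$.

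Define the potentials
$$\widehat\varphi_i(u)=\max_{v\in\Lambda}\{\widehat\varphi_{iv}+\langle\widehat f_v(x_i),u-v\rangle\}.$$
By (3.2), $\widehat\varphi_i(v)=\widehat\varphi_{iv}$, so the fitted objective is within $C/m$ of $n^{-1}\sum_i\ell(\widehat\varphi_i,y_i)$. Also, $\widehat f_v(x_i)$ is a subgradient of $\widehat\varphi_i$ at $v$. Hence $\widehat Q(\cdot,x_i)$ satisfies the hypothesis of Lemma 2 with $\eta=qB/m$, and
$$P_nM_{\widehat Q}\le P_n\ell(\varphi_x^0,y)+Cm^{-1/2}.\tag{A.6}$$
Integrate (A.4) over $x$, use (A.6), and take expectations. With (A.2), this gives
$$\tfrac14E\bar\Psi(\widehat Q)\le A+C(r^2+m^{-1/2})+\int_\Omega Z_v\,dv,\tag{A.7}$$
where
$$Z_v=E\sup_{f\in\mathcal F^q}\big\{(P-P_n)M_v(f(x);U,y)-\tfrac14\bar\psi_v(f)\big\}.$$

*Step 2: a single level.* The indicator in (A.2) forces $|t|\ge|v-U|_\infty$. Thus $M_v(b;U_i,y_i)$ is a function of $\langle v-U_i,b\rangle$ with Lipschitz constant at most
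$$\kappa_i=2\max(|v-U_i|_\infty,r)^{-q}.$$
The offset $\bar\psi_v$ is deterministic, so symmetrization and Lemma 4 yield
$$Z_v\le E\sup_f\Big\{\frac2n\sum_i\epsilon_i\kappa_i\langle v-U_i,f(x_i)\rangle-\tfrac14\bar\psi_v(f)\Big\}.$$

Let $V_i$ be the distribution function of $|v-U|_\infty$ evaluated at $|v-U_i|_\infty$. Then $V_i$ is uniform, independent of $x_i$, and at most $(2|v-U_i|_\infty)^q$. Therefore
$$\kappa_i|v-U_i|_\infty\le2\max(|v-U_i|_\infty,r)^{1-q}\le2^q\xi_i.\tag{A.8}$$
Split the inner product into coordinates and apply Lemma 4 again. After subtracting a term of mean zero, we get
$$Z_v\le\sum_{j=1}^qE\sup_{f\in\mathcal F^q}\Big\{2^{q+1}L_n\big(f_j-Q_j^0(v,\cdot)\big)-\frac1{4q}\bar\psi_v(f)\Big\}.\tag{A.9}$$

*Step 3: averaging over levels.* The joint law of the $(\epsilon_i,\xi_i,x_i)$ does not depend on $v$. We may therefore use one copy of $L_n$ for all $v$ in (A.9). By the countability requirement in Condition 1, near-maximizers can be chosen measurably in $v$. The integral of the $j$th supremum is thus at most
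$$\sup_Q\Big\{2^{q+1}L_n(\bar h)-\frac1{4q}\bar\Psi(Q)\Big\},\qquad\bar h=\int_\Omega\{Q_j(v,\cdot)-Q_j^0(v,\cdot)\}\,dv,\tag{A.10}$$
where $Q$ ranges over measurable maps with $Q(v,\cdot)\in\mathcal F^q$. By convexity, $\bar h$ belongs to the closure of $\mathcal F-\mathcal F$ in $L^2(\rho+\sum_i\delta_{x_i})$.

Lemma 2 with $\eta=0$ and (A.4) give $\bar\Psi(Q^0)\le2A+Cr^2$. Inequality (A.3) requires no monotonicity of $f$, so it applies to both $Q$ and $Q^0$:
$$\int\bar h^2d\rho\le2D(Q)^2+2D(Q^0)^2\le C\{\bar\Psi(Q)+A+r^2\}.$$
Hence, for some $c\le1$, (A.10) is at most
$$\sup_{h\in\mathcal F-\mathcal F}\Big\{2^{q+1}L_n(h)-c\int h^2d\rho\Big\}+C(A+r^2).$$
Put $s=c/2^{q+1}$. Then $sh\in\mathcal F-\mathcal F$, and the expression in braces equals
$$(2^{q+1}/s)\Big\{L_n(sh)-\int(sh)^2d\rho\Big\}.$$
We conclude that $\int Z_v\,dv\le C\{\mathfrak R_n(r)+A+r^2\}$. Insert this in (A.7), apply (A.3), and optimize over $Q^0$ and $r$. ∎

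**Proof of Theorem 2:** Condition 2 gives $\operatorname{App}(\mathcal F)=0$.

(a) Let $h_1,\dots,h_{d'}$, with $d'\le d$, be an orthonormal basis of the space in $L^2(\rho)$. Completing the square gives
$$\mathfrak R_n(r)\le\tfrac14\sum_kEL_n(h_k)^2\le\sigma_r^2d/(4n).$$
Apply Theorem 1 with $r=(d/n)^{1/\bar q}$.

(b) Every $h\in\mathcal F-\mathcal F$ has $\|h\|_K\le2R$. Add and subtract $\lambda\|h\|_K^2$, and complete the square in the RKHS. This gives
$$\mathfrak R_n(r)\le4\lambda R^2+\frac{\sigma_r^2}{4n}\sum_k\frac{\mu_k}{\mu_k+\lambda}\le C\Big(\lambda+\frac{\sigma_r^2\lambda^{-\beta/2}}n\Big).$$
Apply Theorem 1 with $r=\delta_n$ and $\lambda=\delta_n^2$. ∎

**Proof of Theorem 3:** In both cases there are $k\le n$ functions $g_l:\mathcal X\to[0,1]$ with disjoint supports, and constants $b_0,c>0$, with two properties. First, $\rho(g_l\ne0)\le1/k$ and $\rho(g_l=1)\ge c/k$. Second, with $\gamma=(k/n)^{1/\bar q}$,
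$$b_0\Big(t+\sum_lz_lg_l\Big)\in\mathcal F\quad\text{whenever }0\le t\le1\text{ and }|z_l|\le\gamma .\tag{A.11}$$

In (a), take $k=d$, $g_l(x)=x_l$ and $b_0=1/2$. In (b), take $k=N^p$ with $N=\lfloor n^{1/(\bar q\alpha+p)}\rfloor$, and rescale a fixed smooth plateau function to each of the $k$ cubes of side $1/N$. Since $\gamma\le N^{-\alpha}$, (A.11) holds for small $b_0$. In both cases it suffices to prove the lower bound $c\gamma$.

Choose a smooth nonzero function $\omega$, compactly supported in the interior of $\Omega$, with $|\nabla\omega|\le1$ and $\|\nabla^2\omega\|\le1$. For a small constant $c_1\le1/2$, put
$$a=1,\quad\lambda=c_1\gamma\qquad(q\le2),\qquad\qquad a=1/\lceil1/\gamma\rceil,\quad\lambda=c_1\qquad(q\ge3).$$
Then $c_1\gamma/2\le\lambda a\le\gamma$ and $n\lambda^2a^q/k\le c_1^2$.

Partition $\Omega$ into cubes $J$ of side $a$ with lower corners $c_J$, and set $\omega_J(u)=a^2\omega((u-c_J)/a)$. For $\theta_{lJ}\in\{0,1\}$, define
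$$Q_\theta(u,x)=b_0\Big\{u+\lambda\sum_{l,J}\theta_{lJ}\,g_l(x)\nabla\omega_J(u)\Big\}.$$
This is the gradient of a strongly convex function, and it belongs to $\mathcal Q(\mathcal F)$ by (A.11). Divide $y$ by $b_0$, which changes the loss by a constant factor. Each $Q_\theta(\cdot,x)$ then maps every cube $J$ diffeomorphically onto itself.

By the Jacobian formula, the conditional density is $1+O(\lambda)$ and is bounded away from zero. Changing one $\theta_{lJ}$ alters it only on $\{g_l\ne0\}\times J$. The Kullback–Leibler divergence between the two sample laws is therefore at most $Cn\lambda^2a^q/k$. For small $c_1$, their total variation distance is at most $1/2$.

Every function $a^{-1}\sum_J\pm\omega_J$ is 1-Lipschitz. Consequently,
$$\mathcal W(\widehat\nu,\nu_\theta)\ge\sum_{l,J}\frac1a\int_{\{g_l=1\}}\Big|\int\omega_J\,d(\widehat\nu_x-\nu_{\theta,x})\Big|\,d\rho(x).$$
On $\{g_l=1\}$, the value of $\int\omega_J\,d\nu_{\theta,x}$ depends only on $\theta_{lJ}$. By Taylor's formula, its two values differ by
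$$\int_J\{\omega_J(u+\lambda\nabla\omega_J(u))-\omega_J(u)\}\,du\ge\frac\lambda2\int_J|\nabla\omega_J|^2=c\lambda a^{q+2}.$$
Average over a uniform $\theta$ and apply the two-point bound to each coordinate, as in Assouad's lemma [22]. Each of the $ka^{-q}$ terms contributes at least $c\lambda a^{q+1}/k$. The total is at least $c\lambda a\ge c\gamma$. ∎

**Proof of Theorem 4:** Put $r=1/m$. Choose $d$ linearly independent covariate values at which the model holds, and interpolate their potentials linearly. This shows that we may take $\varphi_x^*(u)=b^*(u)^Tx$ with $b^*$ Lipschitz.

Let $b_v^0$ be the average of $b^*$ over the cube centred at $v$. Put $\Delta_v=\widehat b_v-b_v^0$, and let $\bar\Delta$ be the average of the $\Delta_v$. Define
$$G_i(b)=\max_v\{\langle v,y_i\rangle-b_v^Tx_i\}-\{\langle[U_i],y_i\rangle-b_{[U_i]}^Tx_i\}\ge0 .$$
Optimality of $\widehat b$ gives
$$\frac1n\sum_iG_i(\widehat b)\le\frac1n\sum_iG_i(b^0)+\frac1n\sum_i(\Delta_{[U_i]}-\bar\Delta)^Tx_i .\tag{A.12}$$

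*Step 1: bias.* Lemma 1 implies, for each $x$,
$$r^{-q}\iint_{|u-u'|_\infty\le2r}|Q^*(u,x)-Q^*(u',x)|\,du\,du'\le Cr .\tag{A.13}$$
Each term in the maximum defining $G_i(b^0)$ is an average of $\langle u,y_i\rangle-\varphi^*_{x_i}(u)$, which is largest at $U_i$. Let $U'$ be uniform in the cube containing $U$, conditionally independent of $U$. Then
$$EG_i(b^0)\le E\langle U-[U],Q^*(U,x)\rangle=E\langle U-[U],Q^*(U,x)-Q^*(U',x)\rangle\le Cr^2 .$$

For a grid edge $e=(v,v')$ with $v'=v+re_j$, put
$$\theta_e=(\Delta_{v'}-\Delta_v)/r,\qquad f_e(x)=(b_{v'}^0-b_v^0)^Tx/r,\qquad\Theta=r^q\sum_e|\theta_e| .$$
The number $f_e(x)$ is an average of $Q_j^*(\cdot,x)$ over the two cubes of $e$, with a density at most $r^{-q}$. By (A.13),
$$\sum_e\int_{[u]\in e}|Q_j^*(u,x)-f_e(x)|\,du\le Cr .\tag{A.14}$$

*Step 2: the left side of (A.12).* Evaluate the maximum in $G_i(\widehat b)$ at the other end of $e$. This gives
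$$G_i(\widehat b)+r|y_{ij}-f_e(x_i)|\ge\begin{cases}r(\theta_e^Tx_i)_-,&[U_i]=v,\\ r(\theta_e^Tx_i)_+,&[U_i]=v'.\end{cases}$$
Condition 3 gives $E|\theta^Tx|\ge c_0|\theta|$ for some $c_0>0$. Put $c_1=c_0/(8q)$. Let $\mathcal E_1$ be the event that, for all $v$ and $\theta$,
$$\Big|\frac1n\sum_i1\{[U_i]=v\}(\theta^Tx_i)_+-r^qE(\theta^Tx)_+\Big|\le c_1r^q|\theta| .$$
Apply Bernstein's inequality to the cube counts and to the points of a sufficiently fine fixed net of the unit sphere. Since $x$ is bounded, this gives $P(\mathcal E_1^c)\le Cr^{-q}e^{-cnr^q}$.

Each vertex meets at most $2q$ edges. Thus, on $\mathcal E_1$,
$$\frac{2q}n\sum_iG_i(\widehat b)\ge\frac{c_0}2r\Theta-rZ,\tag{A.15}$$
where $Z\ge0$ and $EZ\le Cr$ by (A.14).

*Step 3: the noise term.* Let $\chi_e(w,U)$ be $1$ or $-1$ if the segment from $w$ to $U$ crosses the common face of the cubes of $e$ in the positive or negative direction, and $0$ otherwise. Put
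$$\zeta_e(U)=r^{1-q}\int_\Omega\chi_e(w,U)\,dw .$$
Almost every segment passes between cubes only through the interiors of faces. Telescoping along it gives
$$\Delta_{[U]}-\bar\Delta=r^q\sum_e\zeta_e(U)\theta_e .$$

Antisymmetry of $\chi_e$ implies $E\zeta_e(U)=0$. A crossing requires $w$ to lie in the cone with apex $U$ spanned by the face. The part of this cone in $\Omega$ has volume at most $C\min\{1,(r/|U-v|_\infty)^{q-1}\}$. Hence $|\zeta_e|\le Cr^{1-q}$ and, as in (A.8), $E\zeta_e^2\le C\sigma_r^2$.

Let $\mathcal E_2$ be the event that $|n^{-1}\sum_i\zeta_e(U_i)x_i|\le c_1r$ for every $e$. Since $\sigma_r^2\ge r^{2-q}$, Bernstein's inequality gives
$$P(\mathcal E_1^c\cup\mathcal E_2^c)\le Cr^{-q}\exp(-cnr^2/\sigma_r^2)\le C/n,$$
provided the constant in the restriction on $m$ is small enough. On $\mathcal E_2$, the last term of (A.12) is at most $c_1r\Theta$.

Combining (A.12), (A.15) and Step 1 gives $E[\Theta\,1_{\mathcal E_1\cap\mathcal E_2}]\le Cr$. By (A.14), the integrated error of $\widetilde Q$ is at most $C(\Theta+r)$. Clipping bounds it by a constant on the exceptional event, and $1/n\le r$. ∎

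**Proof of Theorem 5:** (a) If $N_l=0$, then $Q^*(u,\cdot)$ does not depend on $x_l$ for almost every $u$, so neither does $\nu_x$. Conversely, suppose $l\notin\mathcal A^*$. Uniqueness of Brenier maps and Fubini's theorem show that $Q^*$ is almost everywhere a function of $u$ and the other covariates. Hence $N_l=0$.

The interpolation inequality on the cube [1, Theorem 5.2] states that
$$\|\partial_lh\|_{L^1}\le C\|h\|_{L^1}^{1-1/\alpha}\|h\|_{W^{\alpha,1}}^{1/\alpha}.$$
Apply it to each coordinate of $\widehat Q(u,\cdot)-Q^*(u,\cdot)$, whose $W^{\alpha,1}$ norm is bounded. Integrate over $u$, and use Jensen's inequality, the lower bound on the design density and Theorem 2. This gives
$$E\max_l|\widehat N_l-N_l|\le C\delta_n^{1-1/\alpha}.$$
Selection is exact when this maximum is less than $\tau_n$, so Markov's inequality proves the claim.

(b) Condition on the first half of the sample. There are at most $p^{3p_0}$ averages in (3.3), each of independent bounded variables. By Hoeffding's inequality, their largest deviation $Z$ from their means satisfies $EZ\le C\sqrt{p_0\log p/n}$.

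Let $S_0$ be a set for which Condition 2 holds. The test functions are 1-Lipschitz, so $T_{S_0}\le\mathcal W(\nu^{S_0},\nu)+Z$. Using the test function $g_{\widehat SS_0}$, we also get
$$\mathcal W(\nu^{\widehat S},\nu^{S_0})\le T_{\widehat S}+T_{S_0}+2Z\le2T_{S_0}+2Z .$$
Thus $\mathcal W(\nu^{\widehat S},\nu)\le3\mathcal W(\nu^{S_0},\nu)+4Z$. Theorem 2 and (2.2) complete the proof. ∎
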